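# LEARNING RECOURSE UNDER ARBITRARY ACTIONS: INSTANCE-SHARP COST RATES AND MINIMAX ACTION RECOVERY

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum cost of recourse depends on a decision score that must be estimated from labeled data. For $\beta$-Hölder scores in dimension $d$, with Euclidean cost and regular convex actions, this cost is known to be learnable at rate $r_n=(\log n/n)^{\beta/(2\beta+d)}$. That rate is known to be sharp on two constructed families. We determine the local minimax rate at every interior point of the score class, for arbitrary query sets, compact action sets and lower semicontinuous costs. The rate is given by the entropy of the nearly optimal destinations, and one score estimate attains it for all action models. The result needs no geometric assumption when error is measured in threshold units, and it holds in cost units on a class containing the earlier one. It shows that $r_n$ is sharp for every convex template and determines when its logarithm can be removed. We also find the minimax exponent for locating a unique optimal action, where only the upper bound $r_n^{1/2}$ was known. The rate is $r_n^{1-1/\beta}$ for full, box and planar actions. For $d\ge3$, the worst-case rate over templates with $C^{1,\alpha}$ boundary is $r_n^{\min\{1-1/\beta,(1+\alpha)/2\}}$.

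## 1 Introduction

A person rejected by a classifier may ask for the cheapest admissible change that would reverse the decision (Wachter et al., 2018; Ustun et al., 2019). When the classifier is fitted to a sample, the answer is an estimate. Anonymous (2026), henceforth LRD, formulated its accuracy as a minimax problem. Theorem 4 of LRD bounds the query-uniform cost error by $O(r_n)$ under Euclidean cost, a translated convex action template, and several conditions on the decision boundary. It gives matching lower bounds for one full-action problem and one box problem. LRD leaves open sharpness for other templates, weaker geometric conditions, nonconvex action models, and the sharp rate for action location.

We address these through three questions. **First**, where must the score be accurate? Fine accuracy is needed only at destinations that are close to optimal for some query, and the tolerance grows geometrically away from them. **Second**, how difficult is a given recourse problem? Its local minimax rate balances $nt^{2+d/\beta}$ against the entropy of those destinations. **Third**, how fast can the optimal action be located? Here the boundary of the action set affects the polynomial exponent.

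**Contributions.**

- *Cost rates for every instance.* Theorem 3 gives upper and lower bounds that match up to constant factors in the loss and the sample size. It covers all $\beta>0$ and allows sparse, discrete and immutable-feature actions.
- *Sharpness for every template.* In the model of LRD, the rate $r_n$ is necessary for every template, even with a single query. Under quadratic growth with $m$ queries, the upper bound improves to $(\log(1+m)/n)^{\beta/(2\beta+d)}$ (Corollary 4). Proposition 5 gives a necessary and sufficient condition for locally uniform consistency.
- *Minimax action location.* Theorem 6 improves the square-root bound polynomially for full, box, planar and smooth actions when $\beta>2$. It also shows that the square root cannot be improved for general polytopes when $d\ge3$.

## 2 Related Work

**Statistical recourse.** The sampling model, the losses $L_\rho$ and $L_\Pi$, and the comparison of an estimated favorable region with shifted population regions come from LRD. That work builds on level-set estimation (Tsybakov, 1997). Our proofs do not use its theorems.

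**Extrema of regression functions.** Akhavan et al. (2022) show that the minimum value of a Hölder regression function is estimable at rate $r_n$. They also show that strong convexity removes the logarithm when $\beta>2$. Tsybakov (1990) obtained the exponent $(\beta-1)/(2\beta+d)$ for the minimizer. In recourse, the unknown function is a constraint shared by a whole family of programs. Our local formulation follows Wang et al. (2018), who characterize active optimization up to logarithms through the volume of near-optimal sets.

**Truncated estimators and testing.** Schmidt-Hieber (2013) truncates wavelet coefficients to attain the minimax rate in every $L^p$ norm simultaneously. Our estimator is a piecewise-polynomial version of that idea. The lower bounds use the classical chi-square calculation for a bump at a random location (Ingster & Suslina, 2003).

**Variational stability.** Square-root stability under quadratic growth, and Lipschitz stability under stronger qualifications, are classical (Bonnans & Shapiro, 2000; Gfrerer & Klatte, 2016). Condition (R2) below is a uniform form of Robinson's constraint qualification. We obtain the exponents between these two cases and prove that they are statistically sharp.

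## 3 Statistical Formulation

**Data and population targets.** Let $\mathcal X=[0,1]^d$. The sample consists of $n$ independent pairs. Each $X_i$ has an unknown density with values in $[p_-,p_+]\subset(0,\infty)$, and $Y_i\mid X_i=z$ is Bernoulli with mean $1/2+g(z)$. For $\beta>0$ and $q\in(0,1/2)$, the score belongs to
$$\mathcal G=\{g:\|g\|_\beta\le L,\ \|g\|_\infty\le 1/2-q\},$$
where $\|\cdot\|_\beta$ is the Hölder norm based on derivatives of order at most $\lceil\beta\rceil-1$. A score has *reserve* $\zeta>0$ if both inequalities hold with $\zeta$ to spare. Put $D=2+d/\beta$, so that $r_n=(\log n/n)^{1/D}$.

An *action model* consists of a query set $Q$, nonempty compact sets $A(x)\subset\mathcal X$, and lower semicontinuous functions $\operatorname{cost}(x,\cdot):A(x)\to[0,\infty)$. The cost of reaching score level $t$ is
$$\rho_g(x;t)=\inf\{\operatorname{cost}(x,z):z\in A(x),\ g(z)\ge t\},\qquad \inf\varnothing=\infty .$$
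For continuous $g$, a finite infimum is attained. The targets are $\rho_g(x)=\rho_g(x;0)$ and its set of minimizers $\Pi_g(x)$.

**Losses.** With $d_H$ denoting Hausdorff distance, let
$$L_\rho=\sup_{x\in Q}|\widetilde\rho(x)-\rho_g(x)|,\qquad L_\Pi=\sup_{x\in Q}d_H(\widetilde\Pi(x),\Pi_g(x)).$$
With discrete or sparse actions, the cost may jump as the threshold moves. We therefore also use
$$L_{\rm thr}=\inf\{t\ge0:\rho_g(x;-t)\le\widetilde\rho(x)\le\rho_g(x;t)\text{ for all }x\in Q\}.$$
This is the threshold shift needed to account for all reported costs. Outer probability is used if a loss is not measurable.

**Statistical regimes.** The *Euclidean model* is that of LRD. It has $d\ge2$, $\beta\ge2$, cost $\|z-x\|$ and $A(x)=(x+K)\cap\mathcal X$. The template $K$ is compact and convex with $0$ in its interior, and $Q\subset\operatorname{int}\mathcal X$ is nonempty and compact. In this model, $\mathcal R_\sigma$ contains the $g\in\mathcal G$ that satisfy, for all $x\in Q$:

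- **(R1)** $B(x,\sigma)\subset A(x)$, $g(x)\le-\sigma$, and $\max_{A(x)}g\ge\sigma$.
- **(R2)** For each $y\in A(x)$ with $|g(y)|\le\sigma$, some $y^+\in A(x)$ has $\nabla g(y)^\top(y^+-y)\ge\sigma$.

The subclass $\mathcal R^{\rm loc}_\sigma$ also requires:

- **(R3)** $\Pi_g(x)=\{z_g(x)\}$, and $\|y-x\|-\rho_g(x)\ge\sigma\|y-z_g(x)\|^2$ whenever $y\in A(x)$ and $g(y)\ge0$.

Call $g\in\mathcal R_\sigma$ *transversal* if two further conditions hold. On $\{|g|\le\sigma\}$, both $\|\nabla g\|$ and the distance to $\partial\mathcal X$ are at least $\sigma$. Also, each $y$ in (R2) admits $y^-\in A(x)$ with $\nabla g(y)^\top(y^--y)\le-\sigma$. We use transversality only to place our lower bounds inside the classes $\Theta_{\rm val}$ and $\Theta_{\rm loc}$ of LRD, which Appendix A recalls.

**Proposition 1 (Comparison of classes).** *Fix $(Q,K)$.*

*(a) For some $\sigma>0$ depending only on the class constants, $\Theta_{\rm val}\subset\mathcal R_\sigma$ and $\Theta_{\rm loc}\subset\mathcal R_\sigma^{\rm loc}$.*

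*(b) The transversal members of $\mathcal R_\sigma$ lie in $\Theta_{\rm val}$ with common constants. Those of $\mathcal R^{\rm loc}_\sigma$ lie in $\Theta_{\rm loc}$.*

*(c) There is $\varepsilon_0>0$ such that, if $g\in\mathcal R_\sigma$, $\widetilde g\in\mathcal G$ and $\|\widetilde g-g\|_\infty\le\varepsilon_0$, then $\widetilde g\in\mathcal R_{\sigma/2}$. Transversality is likewise preserved with constant $\sigma/2$.*

**Plug-in estimation.** Let $h_k=2^{-k}$ and $\widehat g_0=0$. On each dyadic cube of side $h_k$, let $\widehat g_k$ be the least-squares polynomial of degree at most $\lceil\beta\rceil-1$ fitted to the responses $Y_i-1/2$ in that cube. Use zero if the fit is not unique. With $\operatorname{clip}_a$ denoting projection onto $[-a,a]$, set
$$\widehat g=\operatorname{clip}_{1/2}\Big(\sum_{1\le k\le\log_2n}\operatorname{clip}_{2C_0h_{k-1}^\beta}(\widehat g_k-\widehat g_{k-1})\Big),\qquad \widehat\rho=\rho_{\widehat g}.$$
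The constant $C_0=C_0(d,\beta,L,p_\pm)$ is fixed in Appendix C. The estimate $\widehat g$ depends on neither the action model nor a confidence level.

For action location, fix a finite $1/n$-net of $\mathcal G$ in the supremum norm. Let $\bar g$ be its element nearest to $\widehat g$, and put $\widehat\Pi=\Pi_{\bar g}$. When evaluating $L_\rho$ and $L_\Pi$ in the Euclidean model, an infeasible fitted problem returns $\sqrt d$ and $\{x\}$, respectively.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\beta,L,q,p_\pm$ and the constants in the hypotheses. Lower bounds hold for each fixed design, even when it is known.

## 4 Learning the Minimum Recourse Cost

### 4.1 Where the score must be accurate

Define the *contenders* at level $t>0$ by
$$S_g(t)=\bigcup_{x\in Q}\{z\in A(x):g(z)>-t,\ \operatorname{cost}(x,z)<\rho_g(x;t)\}.$$
A contender is nearly favorable. For some query, it is also cheaper than every destination with margin $t$.

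**Theorem 2 (Multiscale error transfer).** *Take any action model, a continuous $g$, and any function $\widetilde g$. Suppose $|\widetilde g-g|\le u/4$ on $S_g(u)$ for each $u\in\{2t,4t,8t,\dots\}$. Then $\rho_{\widetilde g}$ has $L_{\rm thr}\le t$.*

**Why the transfer holds.** Underestimation requires accepting a cheap unfavorable destination. Overestimation requires rejecting the highest-scoring destination within a sufficient budget. Each of these is a contender at a level comparable to its own absolute score, so its sign is preserved.

### 4.2 Sharp rates for every instance

Let $N(S,h)$ be the least number of radius-$h$ balls covering $S$. Define
$$H_g(t)=\log\big(1+N(S_g(t),t^{1/\beta})\big),\qquad \psi_g(n)=\sup\{t>0:nt^D\le H_g(t)\},$$
with $\sup\varnothing=0$. Covering the whole cube shows that $\psi_g(n)\le Cr_n$ for $n\ge2$.

**Theorem 3 (Instance-sharp cost estimation).** *Let $d\ge1$ and $\beta>0$. The following hold for every action model, with constants that do not depend on that model or on $g$.*

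(i) Upper bound. *For $g\in\mathcal G$ and $t>\psi_g(c_1n)$,*
$$P_g\{L_{\rm thr}(\widehat\rho)>t\}\le Ce^{-c_1nt^D}.$$
*Consequently, $\mathbb E_gL_{\rm thr}(\widehat\rho)\le\psi_g(c_1n)+Cn^{-1/D}$.*

(ii) Local lower bound. *Suppose $g$ has reserve $\zeta$. There are constants $C_2,n_0$ such that, for $n\ge n_0$ and $U_n=\{g'\in\mathcal G:\|g'-g\|_\infty\le3\psi_g(C_2n)\}$,*
$$\inf_{\widetilde\rho}\sup_{g'\in U_n}P_{g'}\{L_{\rm thr}(\widetilde\rho)\ge\psi_g(C_2n)\}\ge\tfrac14 .$$

(iii) Cost units. *In the Euclidean model, every $g\in\mathcal R_\sigma$ satisfies*
$$\mathbb E_gL_\rho(\widehat\rho)\le C\psi_g(c_1n).$$
*If $g$ also has reserve $\zeta$, then for all large $n$,*
$$\inf_{\widetilde\rho}\sup_{g'\in U_n}\mathbb E_{g'}L_\rho(\widetilde\rho)\ge c\,\psi_g(C_2n).$$

*Each loss is evaluated at the score generating the data. After adjusting the constants, the expected-loss upper bounds hold uniformly over $U_n$ for large $n$.*

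On $\mathcal R_\sigma$ we have $L_\rho(\widehat\rho)\le CL_{\rm thr}(\widehat\rho)$. Taking $t=C(\log(n/\delta)/n)^{1/D}$ in (i) therefore recovers the high-probability rate of LRD.

**Proof idea.** Truncation makes the error on any fixed set depend only on that set's entropy. Applying this to all the contender sets gives (i). For (ii), we lower the whole score slightly and then raise it around one randomly chosen contender.

**Corollary 4 (When the logarithm is needed).** *In the Euclidean model, let $Z_g=\bigcup_{x\in Q}\Pi_g(x)$.*

*(a) If $g\in\mathcal R_\sigma$ and $Z_g$ has positive lower box dimension, then $\psi_g(n)\asymp r_n$, with constants depending on $Z_g$. For every template, this applies whenever $Q$ has lower box dimension greater than one and $Z_g\subset\operatorname{int}\mathcal X$.*

*(b) Let $K$ be any template. Suppose $B(x,\varrho)\subset A(x)$ for all $x\in Q$ and $\operatorname{diam}Q<\varrho/2$, as holds for a single query. For suitable fixed class constants, the minimax $L_\rho$-risk over $\Theta_{\rm val}$ with this template is of order $r_n$. The same holds for every $(Q,K)$ that admits a transversal score and has $Q$ of lower box dimension greater than one.*

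*(c) Uniformly over $g\in\mathcal R_\sigma^{\rm loc}$,*
$$\psi_g(n)\asymp\sup\{t>0:nt^D\le\log(1+N(Z_g,t^{1/\beta}))\}.$$
*With $m$ queries, the risk is at most $C(\log(1+m)/n)^{1/D}$. For fixed finite $Q$, $\psi_g(n)\asymp n^{-1/D}$.*

Both lower-bound baselines of LRD fall under (a), since their optimal destinations fill a $(d-1)$-dimensional patch. Intermediate rates also occur. If the queries form a geometric sequence parallel to a flat boundary, together with its limit, then (c) gives $(\log\log n/n)^{1/D}$.

**Without regular geometry.** Conversion to cost units is governed by
$$\omega_g(t)=\sup_{x\in Q}\{\rho_g(x;t)-\rho_g(x;-t)\}.$$

**Proposition 5 (A necessary and sufficient condition).** *Take any action model. Suppose $g$ has a reserve and $\sup_x\rho_g(x;t)<\infty$ for some $t>0$. Let $V_n=\{g'\in\mathcal G:\|g'-g\|_\infty\le r_n\}$. For large $n$,*
$$\sup_{g'\in V_n}P_{g'}\{L_\rho(\widehat\rho)>\omega_g(Cr_n)\}\le\frac1n,\qquad
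\inf_{\widetilde\rho}\sup_{g'\in V_n}P_{g'}\Big\{L_\rho(\widetilde\rho)\ge\frac{\omega_g(cn^{-1/D})}3\Big\}\ge\frac14 .$$
*Thus the cost is consistently estimable uniformly over $V_n$ if and only if $\omega_g(0+)=0$.*

## 5 Recovering Optimal Actions

LRD shows that ties prevent uniform recovery of $\Pi_g$, and proves the upper bound $r_n^{1/2}$ under uniqueness and quadratic growth. The sharp exponent depends on the action sets.

For $\alpha\in[0,1]$, call the action sets *$\alpha$-smooth* if
$$\operatorname{dist}(b+u,A(x))\le C_A\|u\|^{1+\alpha}$$
whenever $x\in Q$, $b\in\partial A(x)$, and $u$ is orthogonal to an outer unit normal at $b$. All convex sets are $0$-smooth. Unclipped translates of a template with $C^{1,\alpha}$ boundary are $\alpha$-smooth. Put
$$\kappa_\alpha=\min\Big\{1-\frac1\beta,\ \frac{1+\alpha}2\Big\}.$$

**Theorem 6 (Minimax action location).** *Consider the Euclidean model.*

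(i) Upper bound. *For $\alpha$-smooth action sets,*
$$\sup_{g\in\mathcal R_\sigma^{\rm loc}}\mathbb E_gL_\Pi(\widehat\Pi)\le Cr_n^{\kappa_\alpha}.$$
*The exponent can be replaced by $1-1/\beta$ if $d=2$, or if $K$ is an axis-parallel box, which includes full actions.*

(ii) Lower bound for every template. *For every $K$, there are a closed ball $Q$ and a fixed family in $\Theta_{\rm loc}$ whose minimax $L_\Pi$-risk is at least $cr_n^{1-1/\beta}$ for large $n$.*

(iii) Lower bound for rough templates. *For $d\ge3$ and $\alpha\in[0,1]$, there are $K$ and a closed ball $Q$ with $\alpha$-smooth action sets, and a fixed family in $\Theta_{\rm loc}$, whose minimax $L_\Pi$-risk is at least $cr_n^{\kappa_\alpha}$ for large $n$. For $\alpha=0$, $K$ is a polytope.*

In the worst case over templates and query sets, the location rate is therefore $r_n^{1-1/\beta}$ in the plane and $r_n^{1/2}$ in every higher dimension.

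**Proof idea.** We move the true and estimated optimizers by opposite vectors, so that the first-order changes in cost cancel. What remains is the gradient error and the distance by which the moves leave the action set. The lower bound in (iii) uses a ridge of the template that is almost parallel to the decision boundary.

## 6 Conclusion

The entropy of the contenders determines the local difficulty of learning recourse cost. Under regular geometry it changes only the logarithmic factor, whereas the boundary of the action set can change the polynomial rate for action location.

Several limits remain. Smoothness is assumed known, and we do not determine leading constants or computational cost. For irregular scores, our characterization is sharp in threshold units, but the arguments of $\omega_g$ in Proposition 5 differ by a logarithmic factor. For $d\ge3$ and $\alpha<1$, Theorem 6 gives the worst case over $\alpha$-smooth templates and does not classify each template individually.

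# Appendix

| Result | Proof |
|---|---|
| Proposition 1 | A |
| Theorem 2 | B.1 |
| Theorem 3 | C (upper bounds), D.2 (lower bounds) |
| Corollary 4 and Proposition 5 | D.3 |
| Theorem 6 | E |

Throughout, $P_A$ denotes Euclidean projection onto a closed convex set $A$, and $a_\pm=\max\{\pm a,0\}$.

## A Population Assumptions and Statistical Classes

For fixed $(Q,K)$, the class $\Theta_{\rm val}$ of LRD imposes the following on $g\in\mathcal G$, with common positive constants.

- **(V1)** $g\le-m_Q$ on $Q$, $\max_{A(x)}g\ge\kappa_{\rm feas}$, and $\rho_g$ stays in a fixed compact subinterval of $(0,\sqrt d)$.
- **(V2)** The zero set $B_g$ is a compact $C^1$ hypersurface with favorable unit normal $n_g$. The map $(b,t)\mapsto b+tn_g(b)$ is injective for $|t|\le r_0$. The slope of $g$ on these segments is at least $a$ and bounded above. Outside the tube of radius $r_0/2$, $|g|\ge\gamma_0$ on $\bigcup_xA(x)$.
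- **(V3)** If $b\in B_g$ and $\operatorname{dist}(b,A(x))<r_{\rm cov}$, then $\operatorname{dist}(b,B_g\cap A(x))\le\kappa_{\rm cov}\operatorname{dist}(b,A(x))$. Each $b\in B_g\cap A(x)$ has a unit vector $v_b$ with $b+s_Av_b\in A(x)$ and $n_g(b)^\top v_b\ge\tau$.

The class $\Theta_{\rm loc}$ adds (R3), with right side $\lambda\min\{\|y-z_g(x)\|^2,r_*^2\}$. On the bounded cube this is equivalent to (R3) up to constants. Since $\beta\ge2$, gradients are uniformly bounded and Lipschitz on $\mathcal G$.

*Proof of Proposition 1.* (a) For small $\sigma$, (R1) follows from (V1) and the conditions on $(Q,K)$. Let $y\in A(x)$ with $|g(y)|\le\sigma$. By (V2), $y$ is within $\sigma/a$ of $B_g$. By (V3), it is within $(1+\kappa_{\rm cov})\sigma/a$ of some $b\in B_g\cap A(x)$. The point $y^+=b+s_Av_b$ then satisfies
$$\nabla g(y)^\top(y^+-y)\ge a\tau s_A-C\sigma\ge\sigma .$$

(b) Condition (R1) gives $\rho_g\ge c$. Since $Q$ is at distance at least $\sigma$ from $\partial\mathcal X$, also $\rho_g\le(1-\sigma)\sqrt d$. This proves (V1).

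The zero set is a nonempty compact $C^1$ hypersurface inside the cube. Taylor's formula gives $|n_g(b)^\top(b'-b)|\le C\|b'-b\|^2$ for $b,b'\in B_g$. Suppose $b+tn_g(b)=b'+t'n_g(b')$ with $|t|,|t'|\le r_0$. Taking the inner product with $b-b'$ gives $\|b-b'\|^2\le2Cr_0\|b-b'\|^2$. For small $r_0$, the normal map is therefore injective, and its slopes lie in $[\sigma/2,C]$.

If $|g(y)|$ is small, moving along $\pm\nabla g(y)$ reaches $B_g$ within distance $2|g(y)|/\sigma$. The point $y$ lies on the normal through its nearest point of $B_g$, so it is in the half-radius tube. This proves (V2).

For (V3), take $v_b$ pointing from $b$ to $b^+$. Conditions (R2) and $\|\nabla g\|\le C$ bound both the length and the alignment from below. Next, if $b\in B_g$ is near $A(x)$, then $y=P_{A(x)}b$ has $|g(y)|\le C\|y-b\|$. Moving toward $y^+$ or $y^-$ reaches a zero in $A(x)$ within distance $C|g(y)|$. This proves the coverage inequality.

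(c) Let $e=\widetilde g-g$ and $\|e\|_\infty\le\varepsilon\le1$. Each point lies in a subcube of side $\varepsilon^{1/\beta}$, on which the Taylor polynomial of $e$ at that point is bounded by $C\varepsilon$. Equivalence of norms on polynomials gives the standard interpolation bound
$$\|\nabla e\|_\infty\le C\varepsilon^{1-1/\beta}.\tag{A.1}$$
For small $\varepsilon$, all the required inequalities thus hold for $\widetilde g$ with $\sigma/2$ and the same points $y^\pm$. ∎

## B Geometric Transfer

### B.1 Arbitrary action models

*Proof of Theorem 2.* Fix $x$. Suppose $z\in A(x)$ has cost below $\rho_g(x;-t)$. Then $g(z)<-t$, so some $u\in\{2t,4t,\dots\}$ satisfies $-u<g(z)\le-u/2$. Since $\rho_g(x;-t)\le\rho_g(x;u)$, we have $z\in S_g(u)$. Hence $\widetilde g(z)\le-u/4<0$. This proves $\rho_{\widetilde g}(x)\ge\rho_g(x;-t)$.

Now suppose $s=\rho_g(x;t)$ is finite. Let $z$ maximize $g$ on the compact set $\{y\in A(x):\operatorname{cost}(x,y)\le s\}$. Then $g(z)\ge t$, so $u/2\le g(z)<u$ for some $u\in\{2t,4t,\dots\}$. Maximality and attainment give $\rho_g(x;u)>s$, so $z\in S_g(u)$. Hence $\widetilde g(z)\ge u/4>0$ and $\rho_{\widetilde g}(x)\le s$. ∎

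### B.2 Regular Euclidean problems

**Lemma B.1.** *There is $t_0>0$ such that the following hold for $g\in\mathcal R_\sigma$, $x\in Q$ and $A=A(x)$.*

*(a) For $y\in A$ and $|t|\le t_0$, $\operatorname{dist}(y,A\cap\{g\ge t\})\le C(t-g(y))_+$.*

*(b) For $-t_0\le t'\le t\le t_0$, $c(t-t')\le\rho_g(x;t)-\rho_g(x;t')\le C(t-t')$.*

*(c) Each $z\in\Pi_g(x)$ has $g(z)=0$, lies in every $S_g(t)$, and satisfies $\nabla g(z)^\top(z-x)\ge c$. Moreover, for some $\mu\in[c,C]$,*
$$(z-x-\mu\nabla g(z))^\top(y-z)\ge0\quad\text{for all }y\in A.\tag{B.1}$$

*Proof.* Take $t_0\le\sigma/2$ small.

(a) The target set is nonempty by (R1), which handles the case $t-g(y)>t_0$. If $0<t-g(y)\le t_0$, then (R2) applies and gives
$$g(y+s(y^+-y))\ge g(y)+\sigma s-Cs^2 .$$
The choice $s=2(t-g(y))/\sigma$ reaches level $t$.

(b) The upper bound follows from (a). For the lower bound, join $x$ to a minimizer at level $t$. The segment contains a point with score $t'$. Since $g$ is Lipschitz, that point is at least $c(t-t')$ closer to $x$.

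(c) If $g(z)>0$, a step toward $x$ would lower the cost, so $g(z)=0$. Part (b) then gives $z\in S_g(t)$.

If $y\in A$ and $\nabla g(z)^\top(y-z)>0$, the segment from $z$ toward $y$ is initially feasible. Hence $(z-x)^\top(y-z)\ge0$. Mixing $y$ with $z^+$ extends this to $\nabla g(z)^\top(y-z)\ge0$. Thus $z$ minimizes a linear function over $A$ under one linear constraint, with Slater point $z^+$. Lagrange duality gives (B.1) with $\mu\ge0$.

Taking $y=z^+$ gives $\mu\le d/\sigma$. Taking $y=x$ gives $\mu\nabla g(z)^\top(z-x)\ge\|z-x\|^2\ge c$. Both factors on the left are bounded above, so both are bounded below. ∎

Part (b) and the infeasibility convention give
$$L_\rho(\widehat\rho)\le CL_{\rm thr}(\widehat\rho),\qquad L_\rho(\widetilde\rho)\ge c\min\{L_{\rm thr}(\widetilde\rho),t_0\}\tag{B.2}$$
for every real-valued estimator $\widetilde\rho$.

## C Estimator Construction and Statistical Upper Bounds

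**Lemma C.1 (Error on a fixed set).** *There are $C_0,c_1,C$ such that, for all $g\in\mathcal G$, $S\subset\mathcal X$ and $u>0$,*
$$P_g\Big\{\sup_S|\widehat g-g|>u/4\Big\}\le CN(S,u^{1/\beta})\,e^{-2c_1nu^D}.$$

*Proof.* Fix a dyadic cube $I$ of side $h$. Let $\varphi$ be the vector of monomials of degree at most $\lceil\beta\rceil-1$, in coordinates that rescale $I$ to the unit cube. Let $p_I$ be a Taylor polynomial with $|g-p_I|\le Ch^\beta$ on $I$. Define
$$G=\frac1{nh^d}\sum_{X_i\in I}\varphi(X_i)\varphi(X_i)^\top,\qquad b=\frac1{nh^d}\sum_{X_i\in I}\varphi(X_i)\big(Y_i-\tfrac12-p_I(X_i)\big).$$
When $G$ is invertible, the fitted polynomial minus $p_I$ has coefficient vector $G^{-1}b$. The density bounds give $\lambda_{\min}(\mathbb EG)\ge c$ and $\|\mathbb Eb\|\le Ch^\beta$.

Before normalization, each entry is a sum of $n$ independent bounded variables of variance at most $Ch^d$. By Bernstein's inequality, a normalized entry deviates from its mean by more than $v\le1$ with probability at most $2e^{-cnh^dv^2}$. Take $v$ to be a small constant for $G$, and $v=h^\beta$ for $b$. For a suitable $C_0\ge1$, the fit has error at most $C_0h^\beta$ on $I$, except with probability $Ce^{-cnh^{2\beta+d}}$. Call $I$ *good* if this error bound holds. The unit cube, on which $\widehat g_0=0$, is always good.

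Suppose a cube $I$ of level $k\le\log_2n$ and all its ancestors are good. On $I$, the first $k$ increments are not clipped and sum to $\widehat g_k$. The others total at most $2C_0\sum_{j\ge k}h_j^\beta$ in absolute value. The outer clipping cannot increase the error. Thus $|\widehat g-g|\le C_3h_k^\beta$ on $I$, for a constant $C_3\ge1$.

Since $|\widehat g-g|\le1$, we may assume $u<4$ and $S\neq\varnothing$. Let $k$ be the least integer with $C_3h_k^\beta\le u/4$, so that $h_k^\beta\asymp u$. If $nh_k^{2\beta+d}<1$, the claim holds after enlarging $C$. Otherwise $k\le\log_2n$, and the probability that a given level-$k$ cube or one of its ancestors is not good is at most
$$\sum_{j\le k}Ce^{-cnh_j^{2\beta+d}}\le Ce^{-cnh_k^{2\beta+d}}.$$
At most $CN(S,u^{1/\beta})$ cubes of level $k$ meet $S$. A union bound completes the proof. ∎

Taking $S=\mathcal X$ gives, for $n\ge2$,
$$P_g\{\|\widehat g-g\|_\infty>Cr_n\}\le1/n,\qquad \mathbb E_g\|\widehat g-g\|_\infty\le Cr_n.\tag{C.1}$$

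*Proof of the upper bounds in Theorem 3.* Let $t>\psi_g(c_1n)$. Every $u\ge t$ satisfies $N(S_g(u),u^{1/\beta})\le e^{c_1nu^D}$. Theorem 2 and Lemma C.1 therefore give
$$P_g\{L_{\rm thr}>t\}\le C\sum_{j\ge1}e^{-c_1n(2^jt)^D}.$$
This is at most $Ce^{-c_1nt^D}$ when $c_1nt^D\ge1$. In the other case the claimed bound is trivial. Integrating over $t$ completes (i).

On $\mathcal R_\sigma$, Lemma B.1(c) gives $H_g\ge\log2$, so $\psi_g(c_1n)\ge cn^{-1/D}$. Together with (B.2), this proves the upper bound in (iii).

Finally, if $u\ge\|g'-g\|_\infty$, then $S_{g'}(u)\subset S_g(2u)$, and so $H_{g'}(u)\le CH_g(2u)$. It follows that
$$\psi_{g'}(n)\le\max\{\|g'-g\|_\infty,\ \psi_g(cn)\}.$$
This inequality and Proposition 1(c) give uniformity over $U_n$. ∎

## D Sharp Lower Bounds for Recourse Cost

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/2)$ and is supported in the open unit ball.

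### D.1 Testing for a hidden perturbation

**Lemma D.1.** *Let $g_0,\dots,g_N\in\mathcal G$ with $N\ge1$. Suppose the differences $g_j-g_0$ have disjoint supports and*
$$n\int_{\mathcal X}(g_j-g_0)^2\le\frac{q(1-q)}{p_+}\log(1+N).$$
*Then every test of $g_0$ against $\{g_1,\dots,g_N\}$ errs with probability at least $1/4$ under one of these $N+1$ scores.*

*Proof.* Let $p$ be the design density. The likelihood ratios $\Lambda_j$ with respect to $g_0$ satisfy
$$\mathbb E_0\Lambda_j\Lambda_k=\Big(1+\int\frac{(g_j-g_0)(g_k-g_0)}{1/4-g_0^2}\,p\Big)^n.$$
This equals one for $j\ne k$ and is at most $1+N$ for $j=k$. The uniform mixture of the alternatives thus has chi-square divergence at most one from the null, and total variation distance at most $1/2$. The null error and the average alternative error sum to at least $1/2$. ∎

### D.2 The local lower bound

*Proof of the lower bounds in Theorem 3.* Let $C_2\ge1$ and $\psi=\psi_g(C_2n)$. We may assume $\psi>0$. Choose $t\in(\psi/2,\psi]$ with $C_2nt^D\le H_g(t)$. Put $h=(Mt)^{1/\beta}$, where $M$ is a large constant depending on $\zeta$. Since $t\le Cr_n$, both $t$ and $h$ are small for $n\ge n_0$.

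Let $z_1,\dots,z_N$ be a maximal $2h$-separated subset of $S_g(t)$. Comparing covering numbers at proportional radii gives $H_g(t)\le C\log(1+N)$. Define
$$g_0=g-3t,\qquad g_j=g_0+6t\,\phi\big((\cdot-z_j)/h\big).$$
Each bump has Hölder norm at most $C/M\le\zeta/2$. All these scores are within $3t$ of $g$, so they lie in $U_n$. Moreover,
$$n\int(g_j-g_0)^2\le Cnt^D\le(C/C_2)\log(1+N).$$
Lemma D.1 therefore applies when $C_2$ is large.

Choose a query $x_j$ that witnesses $z_j\in S_g(t)$, and let $s_j=\operatorname{cost}(x_j,z_j)$. Since $g_j(z_j)>2t$,
$$\rho_{g_j}(x_j;2t)\le s_j<\rho_g(x_j;t)=\rho_{g_0}(x_j;-2t).$$
Given an estimator, reject $g_0$ if $\widetilde\rho(x_j)\le s_j$ for some $j$. Under each of the $N+1$ scores, this test is correct whenever $L_{\rm thr}<2t$. As $2t>\psi$, Lemma D.1 proves (ii).

If $g\in\mathcal R_\sigma$, then $U_n\subset\mathcal R_{\sigma/2}$ for large $n$. Inequality (B.2) gives the lower bound in (iii). ∎

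### D.3 Consequences

*Proof of Corollary 4.* (a) We have $Z_g\subset S_g(t)$. Positive lower box dimension therefore gives $H_g(t)\ge c\log(1/t)$ for small $t$, and hence $\psi_g(n)\ge cr_n$.

For $z\in\Pi_g(x)\cap\operatorname{int}\mathcal X$, convexity extends (B.1) to all $y\in x+K$. This means that
$$x=z-P_K(\mu\nabla g(z)).$$
The right side is Lipschitz in $(z,\mu)\in Z_g\times[0,C]$. Thus $N(Q,Ch)\le Ch^{-1}N(Z_g,h)$ for $h\le1$. The lower box dimension of $Z_g$ is therefore at least that of $Q$ minus one.

(b) In the first case, fix $x_0\in Q$ and take $g(z)=a_0(\|z-x_0\|^2-\varrho^2/4)$ with $a_0>0$ small. Its zero sphere encloses $Q$ and lies inside every action set with a common margin. So $g$ is transversal, and $\Pi_g(x_0)$ is the entire sphere. In the second case, halve the given transversal score to obtain a reserve, and apply (a).

In both cases $\psi_g(n)\asymp r_n$. Proposition 1 places $U_n$ in one fixed class $\Theta_{\rm val}$ for all large $n$. Theorem 3(iii) gives both bounds.

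(c) Let $t\le t_0$, and let $x$ witness $z\in S_g(t)$. By Lemma B.1, $\|z-x\|\le\rho_g(x)+Ct$, and there is a feasible point within $Ct$ of $z$. Applying (R3) to that point gives
$$\|z-z_g(x)\|\le C\sqrt t\le Ct^{1/\beta}.$$
Hence $H_g(t)\asymp\log(1+N(Z_g,t^{1/\beta}))$. For $t>t_0$, both sides are of constant order. The right side is nonincreasing in $t$, so multiplying it by a constant changes the defining supremum by at most a constant factor. With $m$ queries, $1\le N(Z_g,\cdot)\le m$. ∎

*Proof of Proposition 5.* By (C.1), with probability at least $1-1/n$ both $\widehat g$ and $g'$ are within $Cr_n$ of $g$. Both costs then lie between $\rho_g(x;-Cr_n)$ and $\rho_g(x;Cr_n)$. This proves the upper bound.

For the lower bound, put $t=cn^{-1/D}$ and assume $\omega_g(t)>0$. Choose $x$ with $\rho_g(x;t)-\rho_g(x;-t)\ge2\omega_g(t)/3$, and let $z$ attain $\rho_g(x;-t)$. With $h$ as in D.2, take
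$$g_0=g-t,\qquad g_1=g_0+2t\phi((\cdot-z)/h).$$
These scores lie in $V_n$ for large $n$. Since $g_1(z)\ge0$, their costs at $x$ differ by at least $2\omega_g(t)/3$. For small $c$, apply Lemma D.1 with $N=1$ to the test that selects the cost nearer to $\widetilde\rho(x)$. ∎

## E Optimal-Action Recovery

### E.1 Stability through opposite moves

**Proposition E.1.** *Let $g\in\mathcal R_\sigma^{\rm loc}$, $\widetilde g\in\mathcal G$ and $\|\widetilde g-g\|_\infty\le\varepsilon$. For $\alpha$-smooth action sets,*
$$L_\Pi(\Pi_{\widetilde g})\le C\big(\varepsilon^{1-1/\beta}+\varepsilon^{(1+\alpha)/2}\big).$$
*For boxes, and for $d=2$, the second term can be omitted.*

*Proof.* The loss is bounded, so we may assume that $\varepsilon>0$ is small and $\widetilde g\in\mathcal R_{\sigma/2}$. Fix $x\in Q$ and $\widetilde z\in\Pi_{\widetilde g}(x)$. Write
$$A=A(x),\quad z=z_g(x),\quad e=\widetilde g-g,\quad \Delta=\widetilde z-z,\quad\delta=\|\Delta\|,\quad m=\tfrac12(z+\widetilde z).$$
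Also put $f=\frac12\|\cdot-x\|^2$ and $\gamma=\nabla g(z)$.

**Step 1: penalized optimality.** Move $y\in A$ to a feasible point using Lemma B.1(a). Condition (R3) and the optimality of $\widetilde z$ then give
$$c\|y-z\|^2\le f(y)-f(z)+Cg(y)_-,\qquad 0\le f(y)-f(\widetilde z)+C\widetilde g(y)_-.\tag{E.1}$$
Use $y=\widetilde z$ in the first inequality and $y=z$ in the second. Their sum gives $\delta\le C\sqrt\varepsilon$.

Take $y^+=z^+$ from (R2) and $y^-=x$. By Lemma B.1(c) and the bound on $\delta$,
$$\pm\gamma^\top(y^\pm-m)\ge c.\tag{E.2}$$

Fix a small $s>0$, to be chosen last. The constants below do not depend on $s$. We may assume $\delta\ge s^{-2}\varepsilon^{1-1/\beta}$, since otherwise the claim holds. Then $\varepsilon\le s^2\delta$, and (A.1) gives $\|\nabla e\|_\infty\le Cs^2\delta$. Since $g(z)=\widetilde g(\widetilde z)=0$,
$$g(\widetilde z)=-e(z)+O(s^2\delta^2),\qquad \gamma^\top\Delta=-e(z)+O(\delta^2).\tag{E.3}$$

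**Step 2: a two-sided direction.** We construct $v$ with $\gamma^\top v=1$ and $\|v\|\le C$ such that, for $|t|\le s\delta$,
$$\operatorname{dist}(m+tv,A)\le\begin{cases}C|t|^{1+\alpha}&\text{for $\alpha$-smooth sets},\\0&\text{for boxes or }d=2.\end{cases}\tag{E.4}$$

*Smooth sets.* Write $m=x+\vartheta(b-x)$ with $b\in\partial A$ and $0<\vartheta\le1$. Fix a small constant $c_0\le1/2$. If $\vartheta\le1-c_0$, then $B(m,c_0\sigma)\subset A$, and $v=\gamma/\|\gamma\|^2$ works.

Otherwise, let $\nu$ be an outer unit normal at $b$, and write $\gamma=a\nu+u$ with $u\perp\nu$. Use (E.2) with the sign for which $\pm a\ge0$. This gives
$$c\le|a|\,\nu^\top(b-m)+\sqrt d\,\|u\|\le Cc_0+\sqrt d\,\|u\|.$$
Thus $\|u\|$ is bounded below when $c_0$ is small. Take $v=u/\|u\|^2$. Since $x+\vartheta(A-x)\subset A$,
$$\operatorname{dist}(m+tv,A)\le\vartheta\operatorname{dist}(b+tv/\vartheta,A)\le C|t|^{1+\alpha}.$$

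*Boxes.* Here $A$ is itself a box. By (R2), some coordinate satisfies $\gamma_i(y_i^+-z_i)\ge\sigma/d$. After a reflection, assume both factors are positive. Each is then at least $c$, so $z$ is at distance at least $c$ from the upper $i$th face. By (B.1), $z=P_A(x+\mu\gamma)$. Coordinate $i$ is clipped at neither end, so $z_i=x_i+\mu\gamma_i\ge x_i+c$. Thus $m$ is at distance at least $c$ from both $i$th faces, and $v=e_i/\gamma_i$ works.

*The plane.* Let $\xi=\Delta/\delta$, and let $\nu\perp\xi$ be a unit vector with $\gamma^\top\nu\ge0$. By (E.3), $|\gamma^\top\xi|\le s^2+C\delta$, which is small. Write $y^\pm-m=a_\pm\xi\pm b_\pm\nu$. Then (E.2) gives $b_\pm\ge c$ and $\gamma^\top\nu\ge c$. For $0\le t\le c\delta$, the point
$$m\pm t\nu=m+\frac t{b_\pm}(y^\pm-m)-\frac{ta_\pm}{b_\pm}\xi$$
is a convex combination of $m$, $y^\pm$, and one of $z,\widetilde z$. It therefore lies in $A$. Take $v=\nu/(\gamma^\top\nu)$.

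**Step 3: opposite moves.** Put $t=-(1-s/2)e(z)/s$, so that $|t|\le\varepsilon/s\le s\delta$. Let $\eta=\max_\pm\operatorname{dist}(m\pm tv,A)$. Since $m\in A$, we have $\eta\le Cs\delta$. Define two points of $A$ by
$$y_1=(1-s)z+sP_A(m+tv),\qquad y_2=(1-s)\widetilde z+sP_A(m-tv).$$
With $w=s\Delta/2+stv$, they satisfy $y_1=z+w+O(\eta)$ and $y_2=\widetilde z-w+O(\eta)$. By (E.3),
$$\|w\|\le Cs\delta,\qquad \gamma^\top w=-e(z)+O(s\delta^2).$$
Taylor expansion, the bound on $\nabla e$, and (E.3) now give
$$\widetilde g(y_1)=e(z)+\gamma^\top w+O(s\delta^2+\eta)=O(s\delta^2+\eta),$$
$$g(y_2)=g(\widetilde z)-\gamma^\top w+O(s\delta^2+\eta)=O(s\delta^2+\eta).$$
Since $f$ is quadratic,
$$f(y_1)+f(y_2)-f(z)-f(\widetilde z)=-w^\top\Delta+\|w\|^2+O(\eta)=O(s\delta^2+\eta).$$
For small $s$, we also have $\|y_2-z\|\ge\delta/2$. Add the first inequality of (E.1) at $y_2$ to the second at $y_1$. The result is $\delta^2\le C(s\delta^2+\eta)$. Choose $s$ so that $Cs\le1/2$. Then $\delta^2\le2C\eta$, and (E.4) with $|t|\le\varepsilon/s$ completes the proof. ∎

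*Proof of Theorem 6(i).* The net element $\bar g\in\mathcal G$ satisfies $\|\bar g-g\|_\infty\le2\|\widehat g-g\|_\infty+1/n$. Apply Proposition E.1, (C.1), and Jensen's inequality. ∎

### E.2 Hard families with common constants

*Proof of Theorem 6(ii) and (iii).*

**Step 1: a template with a ridge.** For (iii), put $p=1+\alpha$ and $o=-2e_1$, and define
$$K_0=\{F\le1\},\qquad F(k)=|k_1/8|^p+|k_2|^p+(|k_3|-1)_+^p+\sum_{i>3}|k_i|^p .$$
This convex body contains $o$ in its interior and lies in $B(o,11)$. For $\alpha=0$ it is a polytope.

For $\alpha>0$, $\nabla F$ is $\alpha$-Hölder. If $b\in\partial K_0$ and $v\perp\nabla F(b)$, then $F(b+v)\le1+\tau$ with $\tau=C\|v\|^p$. Convexity and $F(0)=0$ give $(b+v)/(1+\tau)\in K_0$, and this point is within $C\tau$ of $b+v$. Thus $K_0$ is $\alpha$-smooth.

For $0<u\le1/2$, define
$$s=(1-(u/8)^p)^{1/p},\quad \xi=\frac18\Big(\frac u{8s}\Big)^\alpha,\quad\lambda=\frac{2+u-s}{1-\xi},\quad\mu=s+\lambda,\quad\theta=\frac{u^{(1-\alpha)/2}}4 .$$
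These satisfy
$$0\le1-s\le u/8,\qquad u^\alpha/64\le\xi\le u^\alpha/8,\qquad1\le\lambda\le2,\qquad\mu-2=u+\lambda\xi\asymp u^\alpha.$$
With all remaining coordinates zero, let
$$w=(1,1,\theta),\qquad k^0=(0,1,2\theta),\qquad k^1=(u,s,\mu\theta).$$
Both third coordinates lie in $[0,3/4]$. Hence $k^0,k^1\in\partial K_0$, with outer normals $(0,1,0)$ and $(\xi,1,0)$. Direct substitution gives
$$k^0-o+(0,1,0)=2w,\qquad k^1-o+\lambda(\xi,1,0)=\mu w.$$
These are sufficient optimality conditions for a convex program. Thus $k^i$ is the unique point of $K_0\cap\{k:w^\top k\ge w^\top k^i\}$ nearest to $o$. Put $T=w^\top(k^1-k^0)=u+s-1+\theta^2(\mu-2)$. Then
$$|T|\le Cu,\qquad\|k^1-k^0\|\ge\theta(\mu-2)\ge cu^{(1+\alpha)/2}.\tag{E.5}$$

**Step 2: baselines.** Let $x_\circ$ be the center of the cube. Fix a smooth convex function $\chi$ on $[0,\infty)$ that vanishes on $[0,1/4]$ and has $\chi(v)\ge2v$ for $v\ge2/5$. Define
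$$g_0(z)=a_0\big\{w^\top(z-x_\circ)-\ell-R\chi(\|z-x_\circ\|/R)\big\}$$
with one of two parameter choices.

- *Flat construction.* The template $K$ is arbitrary, and $0<R\le1$ satisfies $\overline B(0,R)\subset K$. Take $w=e_d$, $\ell=R/10$ and $Q=\overline B(x_\circ,R/20)$.
- *Ridge construction.* Let $r=1/100$, $K=r(K_0-o)$ and $R=1$. Take $w$ from Step 1, $\ell=r\,w^\top(k^0-o)=r(3+2\theta^2)$ and $Q=\overline B(x_\circ,r/2)$.

Choose $a_0>0$ small enough that $g_0$ has a fixed reserve for all $\theta\in[0,1/4]$. The function $g_0$ is concave. It is affine on $B(x_\circ,R/4)$ and is at most $-a_0\ell$ outside $B(x_\circ,2R/5)$.

We check that $g_0$ is transversal, uniformly in $\theta$. It is uniformly negative on $Q$. It is uniformly positive at an admissible point, namely $x_\circ+(R/4)e_d$ in the flat case and $x+10re_1$ in the ridge case. By concavity, this point serves as $y^+$, and it also bounds $\|\nabla g_0\|$ from below near level zero. For small $\sigma$, the band $\{|g_0|\le\sigma\}$ lies in $B(x_\circ,2R/5)$, away from $\partial\mathcal X$.

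It remains to find $y^-$. In the flat case, every action set contains $B(x_\circ,9R/20)$, so a fixed step along $-\nabla g_0$ works. In the ridge case, all action sets lie in the affine region, and $y^-=x$ works. These action sets are unclipped, so they are $\alpha$-smooth.

**Step 3: alternatives.** For small $h$, choose $N\ge ch^{-(d-1)}$ points $x_j\in Q\cap(x_\circ+w^\perp)$ that are $2h$-separated. The baseline optimizer at $x_j$ is $b_j=x_j+\ell e_d$ in the flat case and $b_j=x_j+r(k^0-o)$ in the ridge case. Fix a small $\eta>0$ and set
$$g_j(z)=g_0(z)+\phi\Big(\frac{z-b_j}h\Big)\times\begin{cases}\eta h^{\beta-1}(z-b_j)_1&\text{(flat)},\\-a_0rT,\ \text{ with }u=\eta h^\beta&\text{(ridge)}.\end{cases}$$
The perturbations have disjoint supports and supremum norm at most $C\eta h^\beta$. Their Hölder norms, and hence their Hessians, are at most $C\eta$. By Proposition 1(c), for small $\eta$ and $h$ all the $g_j$ are transversal, with a constant independent of $\eta$ and $h$.

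To verify (R3), take any $j\ge0$, $x\in Q$ and $z\in\Pi_{g_j}(x)$. Concavity of $g_0$ and the Hessian bound give, for every feasible $y$,
$$0\le g_j(y)\le\nabla g_j(z)^\top(y-z)+C\eta\|y-z\|^2.$$
Combining this with (B.1) gives
$$\tfrac12\|y-x\|^2-\tfrac12\|z-x\|^2\ge(\tfrac12-C\eta)\|y-z\|^2.$$
For small $\eta$, this proves uniqueness and (R3). By Proposition 1(b), the union of these families over all small $h$ lies in one fixed class $\Theta_{\rm loc}$.

**Step 4: separation.** Let $z_j=z_{g_j}(x_j)$. Put $\kappa=1-1/\beta$ in the flat case and $\kappa=(1+\alpha)/2$ in the ridge case. We claim that
$$\|z_j-b_j\|\ge c_2h^{\beta\kappa}.\tag{E.6}$$
Since $\beta\kappa\ge1$, this holds if $\|z_j-b_j\|\ge h/2$. Otherwise the cutoff equals one near $z_j$.

In the flat case, $z_j$ is interior to $A(x_j)$. Hence (B.1) gives $z_j-x_j=\mu_j\nabla g_j(z_j)$ with $\mu_j\ge c$. Its first coordinate reads $(z_j-b_j)_1=\mu_j\eta h^{\beta-1}$, which proves (E.6).

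In the ridge case, $z_j$ locally minimizes the distance to $x_j$ over the convex set
$$A(x_j)\cap\{z:w^\top(z-x_j)\ge\ell+rT\}.$$
It is therefore the global minimizer $x_j+r(k^1-o)$. Now (E.5) proves (E.6).

**Step 5: testing.** Take $h=c_3r_n^{1/\beta}$. Then $n\int(g_j-g_0)^2\le Cc_3^{2\beta+d}\log n$, while $\log(1+N)\ge c\log n$ for large $n$. Lemma D.1 applies when $c_3$ is small.

Given an estimator, reject $g_0$ if $d_H(\widetilde\Pi(x_j),\{b_j\})\ge c_2h^{\beta\kappa}/2$ for some $j$. By (E.6), this test is correct whenever $L_\Pi<c_2h^{\beta\kappa}/2$. The minimax risk is thus at least $c_2h^{\beta\kappa}/8\ge cr_n^\kappa$.

The flat construction proves (ii). For (iii), use the ridge construction when $(1+\alpha)/2\le1-1/\beta$. Otherwise use the flat construction with the ridge template, whose action sets are again unclipped. ∎
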